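# Monotonic Almost-Linear-Time Algorithms for Well-Sampled 3-D Transmission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a monotonic algorithm for penalized-likelihood reconstruction of $p$ voxels from $N$ transmission measurements. It allows box constraints and any sum of convex potentials of neighboring voxel differences, smooth or not, with polynomially bounded parameters. The scan must be well sampled. We verify this condition for a sufficiently fine detector and on the order of $p^{1/3}\log p$ parallel views drawn at random from an equatorial band. For every fixed $\eta>0$, an iteration costs one forward projection, one backprojection and $O(N+p^{1+\eta})$ further expected operations. Without background events, or with background under a residual condition, the iterates approach the global minimum linearly with high probability. The rate depends on the dynamic range and the residual margin, but not on $p$ or the penalty. When these two quantities are fixed and the detector response in the band geometry is Gaussian, reconstruction to inverse-polynomial accuracy takes $O(p^{1+\eta})$ expected operations in total. The main new tool is a dynamic family of voxel clusters in which every cube of a multiscale partition is a union of about as many clusters as it has surface voxels. The bounds are asymptotic, and no implementation is reported.**

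*Keywords*— **Penalized likelihood, fully 3-D reconstruction, optimization transfer, total variation, computational complexity**

## I. Introduction

Statistical reconstruction of attenuation maps can account for Poisson noise, enforce nonnegativity and preserve edges. Its main disadvantage relative to Fourier inversion is computation. This paper asks whether that disadvantage must grow as a power of the number of voxels.

Erdoğan and Fessler [1], building on De Pierro's optimization transfer principle [2], majorized the negative log-likelihood by a nonseparable paraboloid. This gives monotonicity even when background events make the objective nonconvex. They identified three obstacles to minimizing the surrogate directly [1, Sec. III-B]: the nonnegativity constraint, the cost of inversion, and nonquadratic penalties. They therefore applied coordinate descent [3]. For a volume with $p$ voxels and at least $p^{1/3}$ views, one sweep takes at least $p^{4/3}$ operations. With a nonsmooth penalty, coordinate descent can also stall before reaching a minimizer.

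Fourier methods exploit the approximate shift invariance of the scanner [4], [5], [6], but constraints and edge-preserving penalties are not diagonal in the Fourier basis. Network flow methods handle such penalties [7] and now run in almost linear time [8], but they require a separable data term. One can combine fast projections with a flow solver inside an accelerated proximal gradient method [9]. In the convex 3-D case this takes about $p^{1/6}$ projections and $p^{7/6+o(1)}$ operations, the best bound we can assemble from published results. Nested dissection gives nearly linear time for flow problems in the plane [10], but the separators of a volume are much larger.

We overcome all three obstacles for well-sampled scans, in any fixed dimension $d\ge2$. We minimize a paraboloid with the long-range curvature of tomography, together with the constraints and the penalty, in $O(p^{1+\eta})$ expected operations for every fixed $\eta>0$. This is what "almost linear" means here.

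The method is a descent along adaptively chosen clusters of voxels. Such a descent, for linear objectives on graphs, is due to van den Brand *et al.* [11], following [8], [12]. We use their dynamic tree cut sparsifier as a subroutine. The new difficulty is that changing one voxel changes the likelihood gradient everywhere.

We resolve it by balancing two quantities. The gradient component associated with a cube of side $m$ changes appreciably only after about $m^{d-1}$ descent steps have affected that cube. We construct the clusters so that correcting this component costs about $m^{d-1}$ operations, although the cube has $m^d$ voxels.

We also borrow multilevel norms of the kind studied by Oswald [13], piecewise-linear approximation of convex costs [14], the recursive sparsification of separator hierarchies [10], and Lange's potential function [15].

Section II states the problem, Section III develops the algorithm, and Section IV gives the results. The proofs are in the appendices.

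## II. The Problem

Index the voxels by $j\in\{1,\dots,n\}^d$, so that $p=n^d$. The measurements follow the model
$$y_i\sim\text{Poisson}\{\bar y_i([A\mu]_i)\},\qquad \bar y_i(l)=b_ie^{-l}+r_i,\qquad i=1,\dots,N,$$
with known $b_i>0$, $r_i\ge0$ and $a_{ij}\ge0$. Put $h_i=\bar y_i-y_i\log\bar y_i$. We minimize
$$\Phi=f+\beta R,\qquad f(\mu)=\sum_ih_i([A\mu]_i),\qquad R(\mu)=\sum_{j\sim j'}\psi_{jj'}(\mu_j-\mu_{j'})\tag{1}$$
over $\mathcal X=[0,\mu_{\max}]^p$. Here $\beta\ge0$, neighbors $j\sim j'$ lie within a fixed distance, and each $\psi_{jj'}$ is convex. This includes quadratic and Huber penalties, the penalty used in the experiments of [1], and anisotropic total variation.

Let $\ell$ be the largest line integral $[A\mu]_i$ attained on $\mathcal X$. For a fixed physical field of view and attenuation bound, $\ell$ stays bounded as the grid is refined.

Define the Toeplitz matrix
$$Q_{jj'}=(1+|j-j'|^2)^{-(d-1)/2}.$$
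We call the scan *well sampled* if, for known $c_0,c_1>0$ whose ratio is bounded independently of $n$,
$$c_0Q\preceq A'A\preceq c_1Q.\tag{S}$$

We verify (S) for the following scanner. The voxels are unit cubes, and there are $N_\theta$ parallel views. For view direction $\theta$, let $\Pi_\theta$ project onto $\theta^\perp\cong\mathbb R^{d-1}$. With a fixed detector pitch $s$, set
$$a_{(\theta,k),j}=s^{1-d}\int_{\text{voxel }j}\rho(\Pi_\theta z/s-k)\,dz,\qquad k\in\mathbb Z^{d-1},\quad |sk|\le2dn.\tag{2}$$
The response $\rho\ge0$ has unit integral and is bounded by a multiple of a Gaussian. Ideal square detector cells are included. We require, for every unit vector $\nu$,
$$t/\Lambda\le\frac{\#\{\theta:|\theta\cdot\nu|\le t\}}{N_\theta}\le\Lambda t,\qquad c/n\le t\le1.\tag{3}$$
This is a two-sided discrete form of Orlov's condition [16]. Appendix A shows that it implies (S) when the constants $c$ and $s$ are small enough.

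A point $\hat\mu\in\mathcal X$ is *stationary* if
$$\nabla f(\hat\mu)'(\mu-\hat\mu)+\beta R(\mu)-\beta R(\hat\mu)\ge0\qquad\text{for all }\mu\in\mathcal X.$$
For global optimality we assume that some stationary point satisfies, with $0<\chi\le1$,
$$y_ir_i\le(1-\chi)\,\bar y_i([A\hat\mu]_i)\,\bar y_i(\ell)\qquad\text{for all }i.\tag{B}$$
Without background, (B) always holds with $\chi=1$. With background, it holds for some $\chi>0$ whenever each relative residual $y_i/\bar y_i([A\hat\mu]_i)-1$ is less than $b_ie^{-\ell}/r_i$. It does not require $h_i$ to be convex. The convergence rate will depend on
$$\kappa=\frac2\chi\,\frac{c_1}{c_0}\,\frac{b_{\max}}{b_{\min}}\,e^{\ell}.\tag{4}$$

We count arithmetic operations and evaluations of elementary functions and potentials. Throughout, $n$ is sufficiently large and $a>0$ is an arbitrary fixed exponent. We assume that $N,y_i,r_i,b_i^{\pm1},\mu_{\max}^{\pm1},c_1^{\pm1}$ and the Lipschitz constants of $\beta\psi_{jj'}$ on $[-\mu_{\max},\mu_{\max}]$ are at most $n^a$. "High probability" means failure probability below any prescribed inverse power of $n$.

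## III. Hierarchical Paraboloidal Surrogates Algorithms

### A. Shift-Invariant Curvature

Since $\ddot h_i(l)\le b_i$ for $l\ge0$, condition (S) shows that
$$\phi(\mu;\mu^k)=f(\mu^k)+\nabla f(\mu^k)'(\mu-\mu^k)+\tfrac12b_{\max}c_1\|\mu-\mu^k\|_Q^2+\beta R(\mu)\tag{5}$$
majorizes $\Phi$ on $\mathcal X$, with equality at $\mu^k$. Here $\|x\|_Q^2=x'Qx$.

An outer iteration computes $\nabla f(\mu^k)$ and minimizes (5) over $\mathcal X$ to an inverse-polynomial tolerance $\zeta$. It keeps the old image unless the surrogate decreases by at least $\zeta$. The remaining steps do not access the scan data.

### B. Hierarchical Curvature

Fix an integer $L\ge2/\eta$ and put $K=\lceil n^{1/L}\rceil$. For $i=0,\dots,L$, partition $\mathbb Z^d$ into nested cubes of side $K^i$, with the volume inside one cube of level $L$. Their nonempty intersections with the volume are called *blocks*. Give a block $B$ of level $i$ the face area $\omega_B=K^{i(d-1)}$, and define
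$$x'Hx=\sum_B\frac{x(B)^2}{\omega_B},\qquad x(B)=\sum_{j\in B}x_j.\tag{6}$$
Then $H\succeq I$, and every entry of $H$ lies in $[0,2]$.

By Lemma 2, $H$ and $Q$ agree within a factor $O(K\log n)$. We minimize (5) by an inner optimization transfer loop. It replaces $Q$ by a multiple of $H$, and each potential by a polygonal majorizer with $O(\log n)$ corners. An exact penalty enforces the box constraint. Each inner problem then has the form
$$\min_{x\in\mathbb R^p}F(x),\qquad F(x)=\tfrac12x'Hx+x'g^0+\sum_{e=1}^mw_e|x_e-t_e|,\tag{7}$$
where $p\le m=O(p\log n)$ and $w_e>0$. Each $x_e$ denotes either a voxel value or a difference of neighboring values.

### C. Smoothing

Let $\psi_0(t)=|t|-\log(1+|t|)$, the potential of [15] used in [1]. We approximately minimize
$$\Psi_\tau(x)=\tau\left(\tfrac12x'Hx+x'g^0\right)+\sum_e\psi_0\big(\tau w_e(x_e-t_e)\big)\tag{8}$$
in phases, doubling $\tau$ after each. Multiplying $x,g^0,w_e,t_e$ by $\sqrt\tau$ reduces any phase to the case $\tau=1$, for which we write $\Psi$. The second derivative of term $e$ is then $U_e(x_e)^2$, where
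$$U_e(t)=\big(w_e^{-1}+|t-t_e|\big)^{-1}.\tag{9}$$

### D. Cluster Descent Applied to the Surrogate Function

Add a ground vertex with value zero, so that every term $e$ is an edge of a graph. Store an old value $\bar x_e$ for that edge, and give it capacity $u_e=U_e(\bar x_e)$. Also join every voxel to ground by a *unit edge* of capacity one. Define
$$\|\Delta\|_u=\sum_eu_e|\Delta_e|,$$
where the sum includes the unit edges.

For each block, store an old value $g_B$ of $x(B)/\omega_B$. The working gradient is
$$\tilde g=g+\sum_Bg_B1_B,\tag{10}$$
where $g$ is $g^0$ plus the gradient of the edge terms at their stored values. To *refresh* an edge or block is to replace its stored value by the current one, updating $u$ and $\tilde g$ accordingly.

Appendix B maintains voxel clusters $S_v$ with prices $u_v$, possibly infinite. For some $q=n^{o(1)}$ they have three properties.

- **(T1)** We have $\|1_{S_v}\|_u\le u_v$. Every $\Delta$ is a combination $\sum_vz_v1_{S_v}$ of finite-price clusters with $\sum_vu_v|z_v|\le q\|\Delta\|_u$.
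- **(T2)** For a nonempty finite-price cluster, one can draw a random edge in time $n^{o(1)}$. Each edge $e$ with exactly one end in $S_v$ is drawn with probability at least $u_e/(qu_v)$.
- **(T3)** Every block $B$ is a disjoint union of at most $n^{o(1)}\omega_B$ clusters.

Property (T3) lets us refresh a block at the cost of its surface. Table I gives one phase, with parameters
$$\alpha=\frac1{8q},\qquad\delta=\frac{\alpha}{4(L+4)},\qquad J=\lceil q\log^2n\rceil.$$

**TABLE I. One phase of cluster descent.**

> Refresh all edges and blocks, and build the clusters.
>
> While some cluster satisfies $|\tilde g(S_v)|>\alpha u_v$:
>
> 1. Set $x:=x-\operatorname{sign}(\tilde g(S_v))\,(\delta/u_v)\,1_{S_v}$.
> 2. Draw $J$ independent edges using (T2).
> 3. Refresh each drawn edge that is not a unit edge.
> 4. For each drawn unit edge, at voxel $j$, refresh each block $B\ni j$ with probability $1/\omega_B$.

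### E. Convergence and Convergence Rate

With high probability the stored values remain accurate, and every step decreases $\Psi$ by $n^{-o(1)}$. Each phase starts within $O(m\log n)$ of its minimum, so it takes $pn^{o(1)}$ steps. The probability $1/\omega_B$ in step 4 offsets the cost of refreshing $B$, so a step has amortized expected cost $n^{o(1)}$. Appendix C proves these statements and bounds the number of inner and outer iterations.

## IV. Results

The first result concerns the surrogate problem alone.

**Theorem 1:** *Fix $d\ge2$ and $L$. Suppose $|g^0_j|$, $|t_e|$, $w_e^{\pm1}$ and $1/\epsilon$ are polynomially bounded in $n$. Then (7) can be minimized to additive error $\epsilon$, with high probability, in $p^{1+o(1)}$ expected operations.*

**Theorem 2:** *Fix $d\ge2$ and $\eta,a>0$. Assume (S) and the magnitude bounds of Section II, and start from any $\mu^0\in\mathcal X$.*

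1. *Each outer iteration uses one forward projection, one backprojection and $O(N+p^{1+\eta})$ further expected operations.*
2. *The iterates are feasible and $\Phi(\mu^{k+1})\le\Phi(\mu^k)$, whatever the background and the random choices.*
3. *If (B) holds and $\kappa\le n^a$, then $\hat\mu$ is the unique global minimizer on $\mathcal X$. With high probability, for all $k\le n^a$,*
$$\Phi(\mu^k)-\Phi(\hat\mu)\le(1-\kappa^{-2})^k\,[\Phi(\mu^0)-\Phi(\hat\mu)]+n^{-a}.\tag{11}$$

**Corollary 1:** *Let $d=3$. Use scanner (2) with a Gaussian response, a sufficiently small fixed pitch, and $\lceil Cn\log n\rceil$ independent uniform directions from a fixed equatorial band, with $C$ sufficiently large. Assume the magnitude bounds and (B), with $\ell$, $b_{\max}/b_{\min}$ and $1/\chi$ bounded. Then, for every fixed $\eta>0$, the monotonic algorithm minimizes (1) to additive error $n^{-a}$ with high probability, in $O(p^{1+\eta})$ expected operations including all projections.*

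Writing the image takes $p$ operations, so the exponent is optimal up to $\eta$. Table II compares costs in this setting.

**TABLE II. Costs in the setting of Corollary 1.**

| Method | Projections | Total operations |
|---|---|---|
| A single coordinate descent sweep [1], [3] | not applicable | $\Omega(p^{4/3})$ |
| Accelerated proximal gradient with a flow solver [8], [9], for $r=0$ | $O(p^{1/6}\log p)$ | $p^{7/6+o(1)}$ |
| Hierarchical surrogates | $O(\log p)$ | $O(p^{1+\eta})$ |

## V. Conclusion

Under the assumptions of Corollary 1, Poisson modeling, box constraints and convex edge preservation increase the cost of 3-D reconstruction by less than any fixed power of the number of voxels. Monotonicity is retained at every background level, and global optimality holds under (B).

The graph subroutine has large overhead, and we do not claim a speed advantage at present image sizes. The sampling constants are not optimized. Condition (3) excludes single-axis and limited-angle scans, and we have not verified (S) for cone-beam trajectories. Isotropic total variation is not of the form (1). We leave these cases open.

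## VI. Appendix A

This appendix compares $A'A$, $Q$ and $H$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. Put
$$X(\xi)=\sum_jx_je^{-\mathrm i\xi\cdot j},\qquad\mathcal C=[-\pi,\pi)^d,\qquad\|x\|_*^2=\int_{\mathcal C}\frac{|X(\xi)|^2}{|\xi|}\,d\xi.$$
The Fourier transform of $(1+|z|^2)^{-(d-1)/2}$ is a positive multiple of $e^{-|\xi|}/|\xi|$, as follows by integrating the Poisson kernel over heights greater than one. Periodicity and Parseval's identity give
$$x'Qx\asymp\|x\|_*^2\gtrsim\|x\|^2.\tag{12}$$

**Lemma 1:** *Given $d,\rho,\Lambda$, there are $c,s_0>0$ such that (2), (3) and a fixed $s\le s_0$ imply (S). For $d=3$, the directions in Corollary 1 satisfy (3) with high probability, with $\Lambda$ depending only on the band.*

*Proof:* Let $\mathfrak m$ be the average of the Lebesgue measures on the hyperplanes $\theta^\perp$. Tile frequency space by cubes of side $h$ with a vertex at the origin, where $\pi/h$ is an integer and
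$$4\pi\sqrt d\,c/n\le h\le8\pi\sqrt d\,c/n.$$
Take $c$ small enough that $nh\le1$.

A hyperplane within $h/4$ of the center of a cube $E$ meets it in area $\asymp h^{d-1}$. A hyperplane farther than $h\sqrt d/2$ from the center misses it. Hence (3) gives, with constants independent of $c$,
$$\mathfrak m(E)\lesssim\int_E(1+|\xi|^{-1})\,d\xi\ \text{ for all }E,\qquad\mathfrak m(E)\gtrsim\int_E|\xi|^{-1}d\xi\ \text{ for }E\subset\mathcal C.\tag{13}$$

Let $k_n(\xi)=n^d(1+n|\xi|)^{-d-1}$ and $Y=k_n*|X|^2$. There is a fixed Schwartz function $\varphi$ with $X=X*(n^d\varphi(n\,\cdot))$. Cauchy–Schwarz therefore gives
$$\sup_E\big(|X|^2+n^{-2}|\nabla X|^2\big)\lesssim\inf_EY.\tag{14}$$
The function $Y$ is periodic, with $\int_{\mathcal C}Y\lesssim\|x\|^2$. Also $\int_{\mathcal C}Y/|\xi|\lesssim\|x\|_*^2$, because
$$k_n*(1_{\mathcal C}/|\cdot|)(\xi)\lesssim\min(|\xi|^{-1},|\xi|^{-d-1}).$$

The function equal to $x_j$ on voxel $j$ has Fourier transform
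$$Z(\xi)=X(\xi)\prod_i\frac{\sin(\xi_i/2)}{\xi_i/2}.$$
The squared product is $\lesssim\prod_i(1+|\xi_i|)^{-2}$. Using (13) and (14) and summing over periods gives, for large $\Omega$,
$$\int|Z|^2d\mathfrak m\lesssim\|x\|_*^2,\qquad\int_{|\xi|>\Omega}|Z|^2d\mathfrak m\lesssim\|x\|^2/\Omega.\tag{15}$$
For $\xi\in E$, (14) also gives $\inf_E|X|^2\ge\frac12|X(\xi)|^2-O(n^2h^2)Y(\xi)$. Integrate this against $d\xi/|\xi|$, sum over $E\subset\mathcal C$, and use (13). For small enough $c$,
$$\int_{\mathcal C}|Z|^2d\mathfrak m\gtrsim\|x\|_*^2.\tag{16}$$

By the Fourier slice theorem, the continuous projection $P$ in direction $\theta$ has transform $Z|_{\theta^\perp}$. Define the normalized detector map
$$(\mathcal DP)_k=s^{-(d-1)/2}\int P(t)\rho(t/s-k)\,dt.$$
Jensen's inequality bounds its norm by a constant $C_\rho$ independent of $s$. Split $P=P_{\rm lo}+P_{\rm hi}$ at frequency $\Omega$. When $s\Omega$ is small, the sampling theorem gives $\|\mathcal DP_{\rm lo}\|\ge\|P_{\rm lo}\|/2$. Thus
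$$\tfrac18\|P_{\rm lo}\|^2-C_\rho^2\|P_{\rm hi}\|^2\le\|\mathcal DP\|^2\le C_\rho^2\|P\|^2.$$
Average over the views and apply (15) and (16), choosing first $\Omega$ large and then $s_0$ small. The omitted cells $|sk|>2dn$ contribute $o(1)\|x\|^2$ by Gaussian decay. We obtain $s^{d-1}\|Ax\|^2/N_\theta\asymp\|x\|_*^2$, which is (S).

Finally, a uniform direction in a fixed equatorial band satisfies $\Pr(|\theta\cdot\nu|\le t)\asymp t$, uniformly in $\nu$ and $t\le1$. The lower bound holds because every great circle meets the equator. Apply Chernoff's inequality at dyadic widths $t\ge c/(4n)$, with $\nu$ in a $c/(2n)$-net of the sphere. Every slab in (3) lies between two of these slabs of comparable width. A union bound finishes the proof. ■

**Lemma 2:** *For fixed $d$ and $L$, we have $x'Hx/\log n\lesssim x'Qx\lesssim K\,x'Hx$.*

*Proof:* Extend $x$ by zero, and let $P_i$ average over the cubes of side $m_i=K^i$. Then $x'Hx=\sum_im_i\|P_ix\|^2$. Up to a constant, the norm dual to $\|\cdot\|_*$ is given by $\|v\|_+^2=\int_{\mathcal C}|\xi||\hat v|^2$.

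Take $v=P_ix$. Translating $v$ by $h$ voxels along an axis changes it by a vector of squared norm at most $4(h/m_i)\|v\|^2$. Also, for $|t|\le\pi$,
$$|t|\lesssim m_i^{-1}+\sum_{h\le m_i,\ h\text{ dyadic}}h^{-1}|e^{\mathrm iht}-1|^2.$$
Consequently $\|v\|_+^2\lesssim(\log n/m_i)\|v\|^2$. Since $\|v\|^2=x'v\lesssim\|x\|_*\|v\|_+$, we get $m_i\|P_ix\|^2\lesssim\log n\,\|x\|_*^2$. Summing proves the first inequality.

For arbitrary $v$, the bound $|e^{\mathrm ih\cdot\xi}-1|^2\le2|h||\xi|$ gives
$$\|v-P_iv\|^2\le m_i^{-d}\sum_{|h|_\infty<m_i}\|v(\cdot+h)-v\|^2\lesssim m_i\|v\|_+^2.$$
The vector $(P_i-P_{i+1})x$ is annihilated by $P_{i+1}$, so duality yields
$$\|(P_i-P_{i+1})x\|_*^2\lesssim Km_i\|P_ix\|^2.$$
For $w=P_Lx$ we have $|\hat w|^2\le m_L^d\|w\|^2$. Splitting the integral at $|\xi|=1/m_L$ gives $\|w\|_*^2\lesssim m_L\|w\|^2$. These $L+1$ vectors sum to $x$, so the triangle inequality and (12) prove the second inequality. ■

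## VII. Appendix B

This appendix constructs the clusters. We use the following result of van den Brand *et al.* [11, Sec. 4], namely their deterministic dynamic tree cut sparsifier together with its directed layer graph (Definition 4.2 there).

**Cited result:** *Let a graph $G$ with $m$ edges and capacities in $[1,m^{O(1)}]$ undergo $O(m)$ edge insertions, edge deletions and vertex insertions. For some $\gamma=m^{o(1)}$, the following can be maintained explicitly in total time $m\gamma$.*

1. *A capacitated tree $T$, containing the vertices of $G$ and having hop diameter at most $\gamma$, such that for all disjoint vertex sets $V_1,V_2$ of $G$,*
$$\operatorname{mincut}_G(V_1,V_2)\le\operatorname{mincut}_T(V_1,V_2)\le\gamma\operatorname{mincut}_G(V_1,V_2).$$
2. *A layered directed graph whose bottom layer is the edge set of $G$. It has $k$ layers and in-degree at most $D$, with $kD^k\le\gamma$. Each tree edge $b$ has an associated node. The edges reachable from that node include all edges of $G$ crossing the cut of $b$, and their total capacity is at most $\gamma u_b$.*

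We record three consequences, enlarging $\gamma=n^{o(1)}$ as needed.

*Updates.* Restarting after a number of updates equal to the graph size gives amortized time, and amortized number of tree changes, at most $\gamma$. A deleted vertex is kept as a dummy leaf until the next restart. Small graphs are padded with $K$ dummy leaves, so capacity ratios polynomial in $n$ are polynomial in the graph size. Dummy vertices count as auxiliary vertices of $T$, and sampled dummy edges are discarded. Tree capacities can be truncated at a fixed polynomial upper bound on the total capacity of $G$.

*Norms.* Write $|y|_G=\sum_{e=\{v,w\}}u_e|y_v-y_w|$. Integrating the cut inequalities over level sets shows that
$$|y|_G\le|y|_T,\quad\text{and every }y\text{ on }G\text{ has an extension with }|y|_T\le\gamma|y|_G.\tag{17}$$
For the extension, integrate the indicators of minimum tree cuts that extend the level sets of $y$.

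*Sampling.* Give each node of the layered graph a weight: the sum, over its paths to the bottom layer, of the capacity at the end of the path. A change affects at most $kD^k$ weights. Start at the node of $b$ and walk down, choosing successors in proportion to their weights. At most $D^k$ paths lead to any one edge. Hence each edge $e$ crossing the cut of $b$ is returned with probability at least
$$u_e/(\gamma u_b).\tag{18}$$

We also need a rule for updating a shallow rooted tree after a batch of edge changes. Mark the endpoints of all changed edges and their old ancestors. The subtree of every unmarked vertex is unchanged. Parent pointers can therefore be repaired by searching the marked vertices alone. Quantities defined by sums, minima or maxima over children can then be repaired from the bottom up, using balanced search trees. For depth $n^{o(1)}$, this costs $n^{o(1)}$ per changed edge.

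**Lemma 3:** *One can maintain a rooted tree $\mathcal T$ of depth $n^{o(1)}$, with the voxels among its leaves, whose descendant voxel sets $S_v$ satisfy (T1)–(T3). For capacities between $n^{-O(1)}$ and $n^{O(1)}$, initialization costs $pn^{o(1)}$ and a capacity change has amortized cost $n^{o(1)}$.*

*Proof:* Assign each edge to the smallest block of level at least one that contains its voxel endpoints. Call a voxel of $B$ a *boundary voxel* if it has a neighbor outside $B$. There are $O(\omega_B)$ of these.

We construct a graph $G_B$ and its sparsifier $T_B$ in order of increasing level. At level one, $G_B$ consists of copies of the voxels of $B$, a ground vertex, and the assigned edges. Root $T_B$ at ground. Its *skeleton* is the union of the root and the root paths of the boundary voxels. The skeleton vertices are the *ports* of $B$, and there are $O(\gamma\omega_B)$ of them.

At a higher level, $G_B$ consists of copies of the children's skeletons, with their ground vertices identified, together with the edges assigned to $B$. The endpoints of these edges, and the boundary voxels of $B$, are boundary voxels of children. They are therefore present in $G_B$.

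The vertices of $\mathcal T$ are the voxels, the vertices of all the trees $T_B$, and a final root. Parents and prices are assigned as follows.

- A vertex of $T_B$ that is not a port keeps its parent in $T_B$. Its price is the capacity of that edge.
- A port is attached to its copy in the parent block by a *rigid* edge and has infinite price. Each voxel is treated as the single port of its level-zero block. The top block has one port, attached to the final root.

The depth is $O(L\gamma)$. The path from a voxel to the root leaves each block containing it through exactly one port. Thus $B$ is the disjoint union of the clusters of its ports, which proves (T3).

For the other two properties, identify the ends of all rigid edges. Let $\mathcal G_0$ be the original graph. Obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by replacing the edge-disjoint subgraphs $G_B$ of level $i$ by their trees $T_B$. Then $\mathcal G_L$ is $\mathcal T$ with its rigid edges contracted. Put $q=\gamma^L$.

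Apply the first part of (17), level by level, to the indicator of the descendants of a finite-price vertex $v$. This gives $\|1_{S_v}\|_u\le u_v$. The second part extends any $\Delta$, with value zero at ground, to a function $y$ with $|y|_{\mathcal G_L}\le q\|\Delta\|_u$. Taking $z_v=y_v-y_{\operatorname{parent}(v)}$ proves (T1).

For (T2), start with the edge above $v$ and pass from $\mathcal G_L$ down to $\mathcal G_0$. Whenever the current edge belongs to a tree introduced at the current level, apply the sampler (18) to it. Suppose the descendant indicator of $v$ differs across an edge $e$ of $G_B$. It then differs across some edge $b$ on the path in $T_B$ joining the ends of $e$, and $e$ crosses the cut of $b$. By downward induction, every edge $e$ of $\mathcal G_i$ across which the indicator differs is reached with probability at least $u_e/(\gamma^{L-i}u_v)$. This proves (T2).

Finally, a nonroot vertex is a port exactly when it has a boundary voxel among its descendants in $T_B$, itself included. The marking rule maintains these counts. One update of $G_B$ therefore causes amortized $n^{o(1)}$ changes in its skeleton, in the parent graph, and in $\mathcal T$. Since $L$ is fixed, the total over all levels is $n^{o(1)}$. The same level-by-level bound gives the initialization cost. ■

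**Lemma 4:** *The following operations have amortized cost $n^{o(1)}$: reading $x_j$, adding a multiple of $1_{S_v}$ to $x$, refreshing an edge, and finding a cluster with $|\tilde g(S_v)|>\alpha u_v$ or certifying that none exists. Refreshing $B$ costs $n^{o(1)}\omega_B$.*

*Proof:* Store labels $z_v$ and $\lambda_v$ whose sums along the path from voxel $j$ to the root are $x_j$ and $\tilde g_j$. For the gradient, put $\lambda_v=g_B$ at the ports of $B$, add $g_j$ at voxel $j$, and put zero elsewhere. This represents (10).

Maintain $|S_v|$ and the following sums over the children $w$ of $v$:
$$Z_v=\sum_w(Z_w+z_w|S_w|),\qquad\Gamma_v=\sum_w(\Gamma_w+\lambda_w|S_w|).$$
Let $z_v^\uparrow$ and $\lambda_v^\uparrow$ be the label sums from $v$ to the root, including $v$. Then
$$x(S_v)=Z_v+|S_v|z_v^\uparrow,\qquad\tilde g(S_v)=\Gamma_v+|S_v|\lambda_v^\uparrow.$$
Also maintain the endpoints of the possibly empty intervals
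$$I_v=\{t:|\Gamma_v+|S_v|t|\le\alpha u_v\}\cap\bigcap_w(I_w-\lambda_w),$$
giving the root infinite price. No cluster is violated exactly when zero lies in the root interval. Otherwise, following the violated endpoint downward locates a violated cluster.

All these quantities are sums, minima or maxima over children, so a label change costs $n^{o(1)}$. Adding a multiple of $1_{S_v}$ changes one label. Refreshing an edge changes one capacity and at most two entries of $g$. When $\mathcal T$ changes, read the old sums $z_v^\uparrow$ at the marked vertices and reset their labels to preserve them, taking the sum to be zero at new vertices. This leaves $x$ unchanged. Reset $\lambda_v$ wherever port status changes.

To refresh $B$, sum $x(S_v)$ over its ports and update their labels $\lambda_v$. There are $O(\gamma\omega_B)$ ports. ■

## VIII. Appendix C

This appendix proves the results of Section IV.

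**Lemma 5:** *Suppose a phase has polynomially bounded coefficients and starting point, and starts with $\Psi(x)-\min\Psi=O(m\log n)$. With high probability, Table I decreases $\Psi$ at every step and stops after $pn^{o(1)}$ steps with $\Psi(x)-\min\Psi\le m+p$.*

*Proof:* We first show that, with high probability, throughout any polynomial number of steps, every test of the loop condition finds
$$u_e|x_e-\bar x_e|\le\delta,\qquad|x(B)/\omega_B-g_B|\le\delta.\tag{19}$$

For a step $\Delta$, define the *movement* of an edge as $u_e|\Delta_e|$ and that of a block as $|\Delta(B)|/\omega_B$. An edge leaving $S_v$ has movement $\delta u_e/u_v$, and one draw refreshes it with probability at least $u_e/(qu_v)$. A block has movement $\delta|S_v\cap B|/(u_v\omega_B)$. One draw refreshes it, through a unit edge, with probability at least $|S_v\cap B|/(qu_v\omega_B)$.

In both cases, an object with movement $b$ escapes all $J$ draws with conditional probability at most $e^{-Jb/(q\delta)}$. Fix an object and a starting step. The quantity
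$$1\{\text{no refresh so far}\}\exp\left(\frac J{q\delta}\times\text{total movement so far}\right)$$
is a nonnegative supermartingale. So the probability of accumulating movement greater than $\delta$ without a refresh is at most $e^{-J/q}\le e^{-\log^2n}$. A union bound proves (19).

By (T1), every step has $\|\Delta\|_u\le\delta$. Since $1/U_e$ is 1-Lipschitz, $U_e$ lies in $[u_e/2,2u_e]$ within distance $2\delta/u_e$ of $\bar x_e$. The stored derivative of term $e$ thus has error at most $4\delta u_e$. Each voxel lies in $L+1$ blocks, so for every $z$,
$$|(\tilde g-\nabla\Psi(x))'z|\le(L+4)\delta\|z\|_u=\tfrac\alpha4\|z\|_u.\tag{20}$$

A step therefore has $\nabla\Psi(x)'\Delta\le-\frac34\alpha\delta$. The entries of $H$ lie in $[0,2]$, so the second-order remainder is at most
$$\|\Delta\|_1^2+2\sum_eu_e^2\Delta_e^2\le3\delta^2\le\alpha\delta/4.$$
Each step decreases $\Psi$ by at least $\alpha\delta/2=n^{-o(1)}$, which bounds the number of steps. Since $H\succeq I$, the iterates stay polynomially bounded, so the capacities remain in the range required by Lemma 3.

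At termination, (T1) and (20) give $|\nabla\Psi(x)'z|\le\|z\|_u/4$ for all $z$. By (9), the second derivative of term $e$ at $x_e+t$ is at least $(U_e(x_e)^{-1}+|t|)^{-2}$. Integrating twice, its Taylor remainder is at least
$$\psi_0(U_e(x_e)z_e)\ge u_e|z_e|/4-1,$$
where we used $\psi_0(t)\ge|t|/2-1$. Also $\frac12z'Hz\ge\sum_j(|z_j|/4-1)$. Adding these bounds gives $\Psi(x+z)\ge\Psi(x)-m-p$. ■

*Proof of Theorem 1:* Start at $x=0$, with an inverse-polynomial $\tau$ so small that $\tau(F(0)+\|g^0\|^2/2)\le1$. The initial gap is then at most one.

We have $\Psi_\tau(x)\ge\tau(\|x\|^2/2-\|g^0\|\|x\|)$. Each phase decreases $\Psi_\tau$ and ends at a value at most $\Psi_\tau(0)+m+p$. As long as $\tau^{\pm1}$ is polynomially bounded, one fixed polynomial therefore bounds all iterates and all minimizers of the functions $\Psi_\tau$. At these points,
$$0\le\tau F-\Psi_\tau=O(m\log n).$$
The left inequality holds everywhere. Hence a phase ends with $\tau(F(x)-\min F)=O(m\log n)$, and the next phase starts with gap $O(m\log n)$, as Lemma 5 requires. After $O(\log n)$ phases the error is at most $\epsilon$.

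By Lemma 4, each draw has amortized expected cost $n^{o(1)}$, since a block refresh costing $n^{o(1)}\omega_B$ is selected with probability $1/\omega_B$. The total is $pn^{o(1)}$. To keep this bound on the failure event, stop whenever the step budget or the polynomial bound on the values read is exceeded. ■

The next lemma serves both optimization transfer loops.

**Lemma 6:** *Let $P=f_0+R_0$, with $f_0$ smooth and $R_0$ convex. Let $D\succ0$, and suppose that on $\mathcal X$*
$$f_0(y)\le f_0(x)+\nabla f_0(x)'(y-x)+\tfrac12\|y-x\|_D^2.\tag{21}$$
*Suppose a stationary point $\hat x$ satisfies, for some $0<\sigma\le\frac12$ and all $x\in\mathcal X$,*
$$(\nabla f_0(x)-\nabla f_0(\hat x))'(x-\hat x)\ge\sigma\|x-\hat x\|_D^2.\tag{22}$$
*Then $\hat x$ is the unique minimizer of $P$ on $\mathcal X$. Given $x$, let $\tilde R\ge R_0$ satisfy*
$$\tilde R((1-\sigma)x+\sigma\hat x)\le(1-\sigma)R_0(x)+\sigma R_0(\hat x)+\epsilon.\tag{23}$$
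*If $x^+$ minimizes the right side of (21) plus $\tilde R(y)$ over $y\in\mathcal X$ to error $\epsilon$, then*
$$P(x^+)-P(\hat x)\le(1-\sigma^2)(P(x)-P(\hat x))+2\epsilon.$$

*Proof:* Put $z=x-\hat x$ and $E=\nabla f_0(\hat x)'z+R_0(x)-R_0(\hat x)\ge0$. Integrating (22) and using (21) gives
$$E+\tfrac\sigma2\|z\|_D^2\le P(x)-P(\hat x)\le E+\tfrac12\|z\|_D^2.$$
The left inequality proves uniqueness. By (22) and (23), the surrogate at $x-\sigma z$ is at most
$$P(x)-\sigma E-\tfrac{\sigma^2}2\|z\|_D^2+\epsilon\le P(x)-\sigma^2(P(x)-P(\hat x))+\epsilon.$$
The surrogate majorizes $P$, which completes the proof. ■

**Lemma 7:** *Let $\psi$ be convex and $G$-Lipschitz on $I=[-\mu_{\max},\mu_{\max}]$. Given $t_0\in I$ and $h>0$, let $\tilde\psi$ interpolate $\psi$ linearly at $t_0$, the endpoints of $I$, and all points $t_0\pm2^ih\in I$, $i\ge0$. Then $\tilde\psi$ is a convex majorizer of $\psi$. For $t\in I$ and $0<\sigma\le\frac12$,*
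$$\tilde\psi((1-\sigma)t_0+\sigma t)\le(1-\sigma)\psi(t_0)+\sigma\psi(t)+Gh.$$

*Proof:* The first assertion follows from convexity of $\psi$. If $|t-t_0|<h$, the inequality follows because both functions are $G$-Lipschitz. Otherwise some node $w$ lies between $(t_0+t)/2$ and $t$. Convexity of $\tilde\psi$, and then of $\psi$, gives
$$\tilde\psi(t_0+\sigma(t-t_0))-\psi(t_0)\le\frac{\sigma(t-t_0)}{w-t_0}(\psi(w)-\psi(t_0))\le\sigma(\psi(t)-\psi(t_0)).\quad■$$

*Proof of Theorem 2:* To minimize (5), apply Lemma 6 with $f_0$ its quadratic part, $R_0=\beta R$, and $\hat x$ its minimizer. By Lemma 2, conditions (21) and (22) hold with $D=CKb_{\max}c_1H$, for a suitable constant $C$, and $1/\sigma=O(K\log n)$. Lemma 7, with a small inverse-polynomial $h$, supplies (23) using $O(\log n)$ corners per potential. Thus $O(K^2\log^3n)$ inner iterations, each solved to a sufficiently small inverse-polynomial error, reach tolerance $\zeta$. Their gradients cost $O(p\log p)$ by FFT.

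A convex polygonal function is an affine function plus a nonnegative combination of absolute values. Each inner surrogate therefore extends to a convex function on $\mathbb R^p$. Let $W$ be a polynomial bound on the coordinates of its subgradients on $\mathcal X$, and add
$$\tfrac W2\sum_j\big(|x_j|+|x_j-\mu_{\max}|-\mu_{\max}\big).$$
This term vanishes on $\mathcal X$. By the subgradient inequality at the clipped point, clipping to $\mathcal X$ cannot increase the penalized function. After scaling, and dropping terms whose weights are negligible at the required accuracy, we obtain (7).

Theorem 1 now bounds the cost of minimizing (5) by $K^2p^{1+o(1)}=O(p^{1+\eta})$. This proves part 1. Part 2 follows from clipping, majorization and the acceptance rule.

For part 3, direct subtraction gives
$$\dot h_i(l)-\dot h_i(\hat l)=b_i(e^{-\hat l}-e^{-l})\left(1-\frac{y_ir_i}{\bar y_i(l)\bar y_i(\hat l)}\right).$$
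Take $\hat l=[A\hat\mu]_i$ and $l\in[0,\ell]$. By (B),
$$(\dot h_i(l)-\dot h_i(\hat l))(l-\hat l)\ge\chi b_{\min}e^{-\ell}(l-\hat l)^2.$$
Sum over $i$ and use (S). This proves (22) for $f$, with $D=b_{\max}c_1Q$ and $\sigma=1/\kappa$.

With high probability, every outer iterate minimizes its surrogate to error $2\zeta$, even when the candidate is rejected. Lemma 6 with $\tilde R=\beta R$ gives (11) with accumulated error at most $4\kappa^2\zeta$. Choose $\zeta$ to make this at most $n^{-a}$. ■

*Proof of Corollary 1:* Lemma 1 gives (S) with high probability. Hence $\kappa=O(1)$, and $O(\log n)$ outer iterations suffice, applying Theorem 2 with exponent $a+1$. Also $N=O(p\log n)$. It remains to compute the projections.

View $\theta$ consists of lattice samples of a function whose transform is $\hat\rho(-s\xi)Z(\xi)$, $\xi\in\theta^\perp$, with $Z$ as in Lemma 1. Periodize this function with a sufficiently large period $O(n)$ that is a multiple of $s$. Truncate its Fourier series at $|\xi|=O(\sqrt{\log n})$. Gaussian decay makes both errors smaller than any prescribed inverse power of $n$.

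Over all views, $p\log^{O(1)}n$ values of $X$ are needed. The nonuniform FFT [17] evaluates a trigonometric polynomial with $p$ coefficients at $p'$ points, to inverse-polynomial accuracy, in $(p+p')\log^{O(1)}n$ operations. One ordinary FFT per view then produces the samples. Transposing this linear computation gives backprojection at the same cost.

Choose the accuracy so that the gradient error changes (5) by at most $\zeta$ on $\mathcal X$. The constant $f(\mu^k)$ need not be computed. The acceptance rule still guarantees monotonicity, and each outer minimization error remains $O(\zeta)$. Applying Theorem 2 with $\eta/2$ absorbs the logarithmic factors. ■
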